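# A note on unified and maximal existence conditions for the Alizadeh–Haeberly–Overton direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sufficient condition for the existence and uniqueness of the Alizadeh–Haeberly–Overton direction at a pair $(X,S)$ of positive definite matrices. It contains both the centrality condition of Monteiro and Zanjácomo and the semidefiniteness condition of Shida, Shindoh and Kojima, and it allows $XS+SX$ to be indefinite at every distance from the central path. A converse holds up to an explicit additive term, provided that one scalar block may be appended to the pair, and the constants on both sides are optimal. We also exhibit a second family of sufficient conditions that covers the two classical ones. Each member is maximal, up to boundary points, among the sufficient conditions that are independent of the constraints and preserved by direct sums.

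*Keywords:* Semidefinite programming; Interior-point methods; AHO direction; Nesterov–Todd scaling

## 1. Introduction

We write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $P\bullet Q\equiv\operatorname{Tr}(PQ)$, and $\mathcal S^n_{++}$ for its positive definite elements. The relations $P\succeq Q$ and $P\succ Q$ mean that $P-Q$ is positive semidefinite and positive definite, respectively.

Given $C\in\mathcal S^n$, $b\in\mathbb R^m$ and linearly independent $A_1,\dots,A_m\in\mathcal S^n$, we study the semidefinite program

$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}$$

together with its dual

$$\max\Big\{b^{\mathrm T}y:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The Alizadeh–Haeberly–Overton (AHO) direction [1] need not exist at every pair $X,S\in\mathcal S^n_{++}$. Two classical conditions guarantee its existence and uniqueness whatever the constraints are. Shida, Shindoh and Kojima [7] require

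$$XS+SX\succeq0 \tag{1}$$

(see also Todd, Toh and Tütüncü [8]). Monteiro and Zanjácomo [5, Theorem 2.1] require

$$\|S^{1/2}XS^{1/2}-\nu I\|\le\gamma\nu\quad\text{for some }\nu>0, \tag{2}$$

with $\gamma=1/2$, and they show that neither condition implies the other. Tunçel and Wolkowicz [9] later strengthened both conditions and gave characterizations of unique solvability. The condition of Ref. [5] remains in use in the analysis of algorithms; see, e.g., Ref. [3].

This note derives (1) and (2) from a single test involving only $n\times n$ matrices (Theorem 2.1). To describe one consequence, let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $XS$. Condition (2) with $\gamma=1/2$ says that $\kappa\le3$. The test is always passed when $\kappa\le9$, and for every $\kappa>9$ it is passed when

$$XS+SX\succ-2\,\frac{\sqrt\kappa+1}{\sqrt\kappa-3}\,\lambda_{\min}[XS]\,I .$$

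It is also passed when $\|XS-SX\|<8\lambda_{\min}[XS]$, whatever $\kappa$ and $n$ are.

Section 3 proves a partial converse, for pairs enlarged by one scalar block, with optimal constants. It also shows that, as a bound valid in all dimensions, the fraction above is optimal within a factor of three for each $\kappa>9$, and within $O(1/\kappa)$ as $\kappa\to\infty$. Section 4 enlarges (2), for fixed $\nu$ and $\gamma\le1/\sqrt2$, to a condition that is preserved by direct sums and is maximal with this property, up to boundary points.

The following notation is also needed. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norm, $\lambda_{\min}[\cdot]$ and $\lambda_{\max}[\cdot]$ for the extreme eigenvalues of a matrix with real spectrum, and $e_i$ for the $i$th coordinate vector. The direct sum of the pairs $(X,S)$ and $(X',S')$ is the block diagonal pair $(X\oplus X',S\oplus S')$. All pairs consist of positive definite matrices.

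## 2. A sufficient condition

For $\sigma\in\mathbb R$ and $\mu\equiv(X\bullet S)/n$, the AHO direction at $(X,S,y)$ is obtained by solving

$$
\begin{aligned}
&X\Delta S+\Delta SX+S\Delta X+\Delta XS=2\sigma\mu I-XS-SX,\\
&\sum_{i=1}^m\Delta y_iA_i+\Delta S=C-S-\sum_{i=1}^my_iA_i,\\
&A_i\bullet\Delta X=b_i-A_i\bullet X,\quad i=1,\dots,m,
\end{aligned}\tag{3}
$$

for $(\Delta X,\Delta S,\Delta y)\in\mathcal S^n\times\mathcal S^n\times\mathbb R^m$. We call $(X,S)$ *regular* if (3) has a unique solution for every $m$ and all linearly independent $A_1,\dots,A_m$. Since the system is square, its right-hand side plays no role in this property.

Let $W\in\mathcal S^n_{++}$ be the Nesterov–Todd scaling matrix [6,8], that is, the unique positive definite solution of $WSW=X$. Put

$$V\equiv W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2},\qquad H\equiv\tfrac12(XS+SX).$$

Then $XS=W^{1/2}V^2W^{-1/2}$. Hence $\alpha\equiv\lambda_{\min}[V]$ and $\beta\equiv\lambda_{\max}[V]$ satisfy $\alpha^2=\lambda_{\min}[XS]$ and $\kappa=\beta^2/\alpha^2$. For $t>0$ define

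$$R_t\equiv(W-tI)(W+tI)^{-1},\qquad D_t\equiv(V+\alpha I)^2-R_t(V-\alpha I)^2R_t .$$

The matrix $R_t$ is symmetric and $\|R_t\|<1$. Our main result is as follows.

**Theorem 2.1.** *Let $X,S\in\mathcal S^n_{++}$, and let $g$ be a real function on the spectrum of $V$ such that*

$$g(x)+g(x')\ge(x-x')^2\quad\text{for all eigenvalues }x,x'\text{ of }V. \tag{4}$$

*If*

$$(V+\alpha I)^2-R_t\,g(V)R_t\succ2\alpha^2I\quad\text{for every eigenvalue }t\text{ of }W, \tag{5}$$

*then $(X,S)$ is regular. In particular, $(X,S)$ is regular if $D_t\succ2\alpha^2I$ for every eigenvalue $t$ of $W$.*

The proof uses the quadratic form

$$q(U)\equiv\operatorname{Tr}(XUSU)+\operatorname{Tr}(HU^2),\qquad U\in\mathcal S^n .$$

The sufficiency part of the next lemma is the criterion of Ref. [8, Theorem 3.1]; see also Refs. [7,9]. We include a proof because both directions are needed.

**Lemma 2.2.** *The pair $(X,S)$ is regular if and only if $q$ is positive definite.*

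**Proof.** The operators $L_XU\equiv XU+UX$ and $L_SU\equiv SU+US$ are self-adjoint and invertible on $\mathcal S^n$, and $L_XU\bullet L_SU=2q(U)$. Let $\mathcal A$ be the span of $A_1,\dots,A_m$. System (3) is nonsingular exactly when the map

$$\mathcal A^\perp\times\mathcal A\to\mathcal S^n,\qquad(\Delta X,\Delta S)\mapsto L_S\Delta X+L_X\Delta S$$

is injective or, equivalently, onto. It fails to be onto exactly when some $U\ne0$ satisfies $L_SU\in\mathcal A$ and $L_XU\in\mathcal A^\perp$. Such a $U$ has $q(U)=0$, which proves sufficiency.

Conversely, suppose that $q$ is not positive definite. Since $q(I)=2X\bullet S>0$, there is $U\neq0$ with $q(U)=0$. The system is then singular for $m=1$ and $A_1=L_SU$. ∎

**Proof of Theorem 2.1.** Let $0\ne U\in\mathcal S^n$, and write $Z\equiv W^{-1/2}UW^{1/2}=B+K$ with $B$ symmetric and $K$ skew-symmetric. Then $q(U)=\operatorname{Tr}(VZ^{\mathrm T}VZ)+\operatorname{Tr}(V^2Z^2)$. In an orthonormal basis in which $V=\operatorname{diag}(v_1,\dots,v_n)$, this becomes

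$$
\begin{aligned}
q(U)&=\sum_{i,j}\big[v_iv_j(B_{ij}^2+K_{ij}^2)+v_i^2(B_{ij}^2-K_{ij}^2)\big]\\
&=\frac12\sum_{i,j}\big[(v_i+v_j)^2B_{ij}^2-(v_i-v_j)^2K_{ij}^2\big].
\end{aligned}
$$

The function $f(x)\equiv(x+\alpha)^2-2\alpha^2$ satisfies

$$(v_i+v_j)^2-f(v_i)-f(v_j)=2(v_i-\alpha)(v_j-\alpha)\ge0 .$$

Together with (4), this gives

$$q(U)\ge\operatorname{Tr}(B^{\mathrm T}f(V)B)-\operatorname{Tr}(K^{\mathrm T}g(V)K). \tag{6}$$

We evaluate these traces in an orthonormal basis $w_1,\dots,w_n$ with $Ww_k=t_kw_k$. We have $Zw_k=t_k^{1/2}W^{-1/2}Uw_k$ and $Z^{\mathrm T}w_k=t_k^{-1/2}W^{1/2}Uw_k$, so

$$Bw_k=\tfrac12(t_kI+W)(t_kW)^{-1/2}Uw_k,\qquad Kw_k=\tfrac12(t_kI-W)(t_kW)^{-1/2}Uw_k .$$

Thus $Kw_k=-R_{t_k}Bw_k$, and $Bw_k\neq0$ for at least one $k$. By (6) and (5),

$$q(U)\ge\sum_{k=1}^n(Bw_k)^{\mathrm T}\big[f(V)-R_{t_k}g(V)R_{t_k}\big](Bw_k)>0 .$$

Lemma 2.2 shows that the pair is regular. The last assertion follows because $g(x)=(x-\alpha)^2$ satisfies (4). ∎

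To obtain explicit consequences, let $P_t\equiv2(tW)^{1/2}(W+tI)^{-1}$, so that $P_t\succ0$ and $P_t^2+R_t^2=I$. We have

$$V^2-R_tV^2R_t=P_tHP_t,\qquad V+R_tVR_t=\tfrac12P_t(t^{-1}X+tS)P_t. \tag{7}$$

Indeed, after multiplication by $W+tI$ on both sides, these identities reduce to

$$WV^2+V^2W=2W^{1/2}HW^{1/2},\qquad WVW+t^2V=W^{1/2}(X+t^2S)W^{1/2},$$

which follow from the definition of $V$. We also introduce the index

$$\delta(X,S)\equiv\alpha^{-2}\inf_{t>0}\lambda_{\min}[D_t].$$

Since $D_t\to4\alpha V$ as $t\to0$, we have $\delta\le4$. By Theorem 2.1, a pair with $\delta>2$ is regular.

**Proposition 2.3.** *Every pair satisfies*

$$\delta(X,S)\ge\max\Big\{4-(\sqrt\kappa-1)^2,\ \ 3+\frac{\lambda_{\min}[H]}{\alpha^2},\ \ 4-\frac{\|XS-SX\|}{4\alpha^2}\Big\}.$$

**Proof.** The first bound follows from $(V+\alpha I)^2\succeq4\alpha^2I$ and $\|R_t\|<1$.

By (7) and $V\succeq\alpha I$,

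$$D_t=P_tHP_t+2\alpha(V+R_tVR_t)+\alpha^2P_t^2\succeq4\alpha^2I+P_t(H-\alpha^2I)P_t. \tag{8}$$

Testing $H$ on an eigenvector of $XS$ shows that $\lambda_{\min}[H]\le\alpha^2$. Since $\|P_t\|\le1$, the second bound follows from (8).

For the third bound, (8) and $\alpha^2I\preceq V^2$ show that it is enough to prove

$$\|P_t(H-V^2)P_t\|\le\tfrac14\|XS-SX\|. \tag{9}$$

Choose an orthonormal basis in which $W=\operatorname{diag}(te^{2\omega_i})$, so that $P_t=\operatorname{diag}(1/\cosh\omega_i)$. Put $x_{ij}\equiv\omega_i-\omega_j$ and $\Gamma\equiv(XS-SX)/2$. Then $H_{ij}=(V^2)_{ij}\cosh x_{ij}$ and $\Gamma_{ij}=(V^2)_{ij}\sinh x_{ij}$. Hence

$$(H-V^2)_{ij}=\widetilde\Gamma_{ij}\sinh(x_{ij}/2),\qquad\text{where }\widetilde\Gamma_{ij}\equiv\Gamma_{ij}/\cosh(x_{ij}/2).$$

The matrix with entries $1/\cosh(x_{ij}/2)=2e^{\omega_i/2}e^{\omega_j/2}/(e^{\omega_i}+e^{\omega_j})$ has unit diagonal. It is positive semidefinite, being congruent to a positive semidefinite Cauchy matrix. By a theorem of Schur, entrywise multiplication by such a matrix does not increase the operator norm (see Section 5.5 of Ref. [2]). Thus the skew-symmetric matrix $\widetilde\Gamma$ satisfies $\|\widetilde\Gamma\|\le\|\Gamma\|$.

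For a unit vector $u$, set

$$p_i\equiv u_i\frac{\sinh(\omega_i/2)}{\cosh\omega_i},\qquad p_i'\equiv u_i\frac{\cosh(\omega_i/2)}{\cosh\omega_i},\qquad a_k\equiv u^{\mathrm T}P_t^ku .$$

The subtraction formula for $\sinh$ gives $u^{\mathrm T}P_t(H-V^2)P_tu=2p^{\mathrm T}\widetilde\Gamma p'$. Moreover, $2\|p\|^2=a_1-a_2$, $2\|p'\|^2=a_1+a_2$ and $a_1^2\le a_2$. Therefore

$$4\|p\|^2\|p'\|^2=a_1^2-a_2^2\le a_2-a_2^2\le\tfrac14 .$$

It follows that $|2p^{\mathrm T}\widetilde\Gamma p'|\le\|\Gamma\|/2$, which is (9). ∎

In particular, (1) implies $\delta\ge3$, and (2) with $\gamma=1/2$ implies $\delta\ge2\sqrt3$. The single inequality $\delta>2$ thus contains both classical conditions. Other choices of $g$ give more.

**Corollary 2.4.** *In each of the following cases, (4) and (5) hold for a suitable $g$, and hence $(X,S)$ is regular:*

*(a) $\kappa\le9$, that is, (2) holds with $\gamma=4/5$;*

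*(b) $\kappa>9$ and $H\succ-\eta(\kappa)\lambda_{\min}[XS]\,I$, where $\eta(\kappa)\equiv(\sqrt\kappa+1)/(\sqrt\kappa-3)$;*

*(c) $\|XS-SX\|<8\lambda_{\min}[XS]$.*

**Proof.** In case (a), take $g\equiv2\alpha^2$. Then (4) holds because $\beta-\alpha\le2\alpha$, and (5) holds because $\|R_t\|<1$. In case (c), Proposition 2.3 gives $\delta>2$.

In case (b), let $\theta\equiv(\beta-3\alpha)/(\beta-\alpha)\in(0,1)$ and $g(x)\equiv2\alpha^2+\theta(x^2-\alpha^2)$. Suppose that $\alpha\le x'\le x\le\beta$. Then $(1-\theta)(x-\alpha)\le2\alpha$, that is, $x-3\alpha\le\theta(x-\alpha)$. Hence

$$(x-x')^2\le(x-\alpha)^2=4\alpha^2+(x-3\alpha)(x+\alpha)\le4\alpha^2+\theta(x^2-\alpha^2)\le g(x)+g(x'),$$

which is (4). For $x\ge\alpha$ we also have $f(x)=2\alpha^2+(x-\alpha)(x+3\alpha)\ge g(x)$. By (7),

$$f(V)-R_tg(V)R_t\succeq g(V)-R_tg(V)R_t=P_t\big[\theta H+(2-\theta)\alpha^2I\big]P_t .$$

The last matrix is positive definite because $(2-\theta)/\theta=\eta(\kappa)$. ∎

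As an illustration, take

$$X=\begin{bmatrix}7&9\\9&23\end{bmatrix},\qquad S=\begin{bmatrix}7&-9\\-9&23\end{bmatrix}.$$

The eigenvalues of $XS$ are $16$ and $400$, and $H=\operatorname{diag}(-32,448)$. Thus (1) fails, and (2) fails for every $\gamma<12/13$. Since $\eta(25)=3$, the pair is regular by part (b).

## 3. A converse

For $t>0$, we call the pair $(X\oplus[\alpha t],\,S\oplus[\alpha/t])$ of order $n+1$ a *bordering* of $(X,S)$. It adds one nonnegative scalar variable whose complementarity product is $\lambda_{\min}[XS]$.

Bordering leaves $\alpha$, $\beta$ and $\|XS-SX\|$ unchanged. It also leaves $\lambda_{\min}[H]$ and $\delta$ unchanged, because the new blocks of $H$ and $D_t$ are $\alpha^2$ and $4\alpha^2$. In particular, it preserves (1), (2) and the three conditions of Corollary 2.4.

**Theorem 3.1.** *Let $X,S\in\mathcal S^n_{++}$.*

*(a) If $D_t$ is not positive definite, then the bordering with parameter $t$ is not regular.*

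*(b) If $\delta>2$, then $(X,S)$ and all its borderings are regular. If $\delta<0$, then some bordering is not regular.*

*(c) Both constants in (b) are optimal. For every $\varepsilon>0$, there is a nonregular pair of order two with $\delta>2-\varepsilon$, and there is a regular pair of order two with $\delta<\varepsilon$ all of whose borderings are regular.*

**Proof.** By (7),

$$D_t=P_t\big[H+\alpha(t^{-1}X+tS)+\alpha^2I\big]P_t. \tag{10}$$

On the other hand, the form $q$ of the bordered pair satisfies

$$q\left(\begin{bmatrix}0&u\\u^{\mathrm T}&0\end{bmatrix}\right)=u^{\mathrm T}\big[H+\alpha(t^{-1}X+tS)+\alpha^2I\big]u .$$

Lemma 2.2 now gives (a). Part (b) follows from (a) and Theorem 2.1.

For (c), let $\beta>1$, $r\ge0$ and $z\equiv\sqrt{r(r+\beta+1)}$, and consider

$$X=\begin{bmatrix}1+r&z\\z&\beta+r\end{bmatrix},\qquad S=\begin{bmatrix}1+r&-z\\-z&\beta+r\end{bmatrix}. \tag{11}$$

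Both matrices have determinant $\beta$ and are positive definite. With $J\equiv\operatorname{diag}(1,-1)$ we have $XS=(XJ)^2$, and $XJ$ has trace $1-\beta$ and determinant $-\beta$. The eigenvalues of $XS$ are therefore $1$ and $\beta^2$, so $\alpha=1$ and $\beta$ has its earlier meaning. Direct computation gives

$$H=\operatorname{diag}\big(1-(\beta-1)r,\ \beta^2+(\beta-1)r\big)$$

and

$$q(e_1e_1^{\mathrm T})=2-(\beta-3)r+r^2,\qquad e_1^{\mathrm T}(H+X+S+I)e_1=4-(\beta-3)r. \tag{12}$$

First let $\beta\ge6$, and let $r$ be the smaller root of $r^2-(\beta-3)r+2$. By (12) and Lemma 2.2, the pair is not regular. Since $0<r\le\sqrt2$, we have $r=(2+r^2)/(\beta-3)\le4/(\beta-3)$. Hence

$$-\lambda_{\min}[H]=(\beta-1)r-1=\frac{\beta+1}{\beta-3}+\frac{\beta-1}{\beta-3}\,r^2\le\eta(\beta^2)+\frac{16(\beta-1)}{(\beta-3)^3}. \tag{13}$$

The right-hand side tends to $1$ as $\beta\to\infty$. Proposition 2.3 then gives $\delta>2-\varepsilon$ for large $\beta$.

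Next let $\beta=3$. The pair and all its borderings are regular by Corollary 2.4(a). By (10) and (12), the vector $u\equiv P_1^{-1}e_1$ satisfies $u^{\mathrm T}D_1u=4$. From $V\preceq3I$ we get $X\preceq3W$, so

$$\|u\|^2=\tfrac14e_1^{\mathrm T}(W+W^{-1}+2I)e_1\ge\frac{1+r}{12}.$$

Thus $\delta\le48/(1+r)$, which is less than $\varepsilon$ for large $r$. ∎

By part (a), every sufficient condition for regularity that is preserved by bordering implies $D_t\succ0$ for all $t>0$. Theorem 2.1 asks for the same inequality with the margin $2\alpha^2I$, and part (c) shows that this margin cannot be reduced.

The same examples measure the accuracy of Corollary 2.4(b). For $\kappa>9$, let $\eta^*(\kappa)$ be the largest number that can replace $\eta(\kappa)$ there in all dimensions. Equivalently, $\eta^*(\kappa)$ is the infimum of $-\lambda_{\min}[H]/\alpha^2$ over the nonregular pairs, of any order, whose eigenvalue ratio is $\kappa$.

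**Corollary 3.2.** *For every $\kappa>9$,*

$$\frac{\sqrt\kappa+1}{\sqrt\kappa-3}\le\eta^*(\kappa)\le\frac{3\sqrt\kappa-1}{\sqrt\kappa-3}.$$

*Moreover, $\eta^*(\kappa)=\eta(\kappa)+O(1/\kappa)$ as $\kappa\to\infty$.*

**Proof.** The lower bound is Corollary 2.4(b), and the asymptotic statement follows from it and (13). For the upper bound, take (11) with $\beta=\sqrt\kappa$ and $r=4/(\beta-3)$. By (10) and (12), $D_1$ is not positive definite. The bordering with $t=1$ is therefore not regular, and it has $-\lambda_{\min}[H]=(\beta-1)r-1=(3\beta-1)/(\beta-3)$. ∎

The last proof produces a nonregular pair of order three for each $\kappa>9$. Hence no radius $\gamma>4/5$ makes (2) sufficient in all dimensions, and Theorem 2.1 contains every sufficient condition of the form (2) with a dimension-free radius.

## 4. A maximal sufficient condition

Condition (1) is preserved by direct sums, and so is (2) when $\nu$ is fixed. For block diagonal iterates, such conditions can be verified one block at a time. We now construct conditions that are maximal among those with this property.

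Fix $c>0$ and put

$$F_t(X,S)\equiv\tfrac12(XS+SX)+t(X-cS^{-1})+\frac ct\,S .$$

Let $\mathcal M_c$ be the class of all pairs, of any order, such that $F_t(X,S)\succ0$ for all $t>0$. This class is closed under direct sums.

**Theorem 4.1.** *Let $c>0$.*

*(a) If $F_t(X,S)\succ0$ for every eigenvalue $t$ of $S$, then $(X,S)$ is regular. In particular, every pair in $\mathcal M_c$ is regular.*

*(b) The class $\mathcal M_c$ contains every pair with $\|S^{1/2}XS^{1/2}-\nu I\|\le\nu/\sqrt2$ for $\nu=4c$. It also contains every pair that satisfies (1) and $\lambda_{\min}[XS]\ge c$.*

*(c) If $(X,S)$ is not a limit of pairs in $\mathcal M_c$, then its direct sum with some pair of order three in $\mathcal M_c$ is not regular. Hence every class of regular pairs that contains $\mathcal M_c$ and is closed under direct sums lies in the closure of $\mathcal M_c$.*

**Proof.** After an orthogonal change of basis, we may assume that $S=\operatorname{diag}(s_1,\dots,s_n)$. For $U\in\mathcal S^n$, both $\sum_ks_k(Ue_k)^{\mathrm T}S^{-1}(Ue_k)$ and $\sum_ks_k^{-1}(Ue_k)^{\mathrm T}S(Ue_k)$ equal $\operatorname{Tr}(S^{-1}USU)$. The terms containing $c$ therefore cancel on the right-hand side below, and we obtain

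$$q(U)=\sum_{k=1}^n(Ue_k)^{\mathrm T}F_{s_k}(X,S)(Ue_k). \tag{14}$$

Part (a) follows from Lemma 2.2.

For (b), let $\nu=4c$ and $E\equiv S^{1/2}XS^{1/2}-\nu I$. Given $u\neq0$, put $p\equiv t^{1/2}S^{-1/2}u$ and $p'\equiv t^{-1/2}S^{1/2}u$. Then $p^{\mathrm T}p'=\|u\|^2$, and

$$
\begin{aligned}
u^{\mathrm T}F_t(X,S)u&=p^{\mathrm T}(\nu I+E)(p+p')+\frac\nu4\big(\|p'\|^2-\|p\|^2\big)\\
&=\frac\nu2\|u\|^2+\frac\nu2\|p\|^2+\frac\nu4\|p+p'\|^2+p^{\mathrm T}E(p+p')\\
&\ge\frac\nu2\|u\|^2+\Big(\frac\nu{\sqrt2}-\|E\|\Big)\|p\|\,\|p+p'\| .
\end{aligned}
$$

This proves the first assertion. The second holds because $\lambda_{\min}[XS]\ge c$ means that $X\succeq cS^{-1}$.

We turn to (c). If $F_t(X,S)\succeq0$ for all $t>0$, then

$$F_t(X+\varepsilon S^{-1},S)=F_t(X,S)+\varepsilon(I+tS^{-1})\succ0$$

for all $t,\varepsilon>0$, and $(X,S)$ is a limit of pairs in $\mathcal M_c$. So there are $t_0>0$ and $u$ with $u^{\mathrm T}F_{t_0}(X,S)u<0$. For $a,a'>0$, replacing $(X,S,c,t)$ by $(aX,a'S,aa'c,a't)$ multiplies $F_t$ by $aa'$ and does not affect regularity. We may thus assume that $c=t_0=1$.

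Let $0<\varepsilon<1$ and $\ell>0$, and define

$$S'=\operatorname{diag}(s_1',s_2',s_3')\equiv\operatorname{diag}(1,\varepsilon,1/\varepsilon),\qquad X'\equiv(S')^{-1}+z_2z_2^{\mathrm T}+z_3z_3^{\mathrm T},$$

where

$$z_k\equiv d_ke_1+\ell e_k,\qquad d_2\equiv\frac2{1-\varepsilon},\qquad d_3\equiv\frac{2\sqrt\varepsilon}{1-\varepsilon}.$$

For $w\in\mathbb R^3$ and $\zeta_k\equiv z_k^{\mathrm T}w$, we have

$$w^{\mathrm T}F_t(X',S')w=\sum_{i=1}^3\Big(1+\frac{s_i'}t\Big)w_i^2+\sum_{k=2}^3\big[(t+s_k')\zeta_k^2+(1-s_k')d_kw_1\zeta_k\big].$$

As functions of $\zeta_2$ and $\zeta_3$, the two bracketed terms have minimum values $-w_1^2/(t+\varepsilon)$ and $-w_1^2/(1+\varepsilon t)$, respectively. Consequently,

$$w^{\mathrm T}F_t(X',S')w\ge\rho_\varepsilon(t)w_1^2+\sum_{k=2}^3\Big(1+\frac{s_k'}t\Big)w_k^2, \tag{15}$$

where

$$\rho_\varepsilon(t)\equiv\Big(\frac1t-\frac1{t+\varepsilon}\Big)+\Big(1-\frac1{1+\varepsilon t}\Big)>0 .$$

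Hence $(X',S')\in\mathcal M_1$.

Let $w(t)$ be the vector with $w_1=1$ for which $\zeta_2$ and $\zeta_3$ take their minimizing values, so that equality holds in (15). These values do not depend on $\ell$. For fixed $t$ and $\varepsilon$, we therefore have $w_k(t)=(\zeta_k-d_k)/\ell\to0$ as $\ell\to\infty$, for $k=2,3$.

Let $Y$ be the $n\times3$ matrix whose $j$th row is $u_jw(s_j)^{\mathrm T}$. Its first column is $u$, and its other columns tend to zero as $\ell\to\infty$. Applying (14) to the direct sum of $(X,S)$ and $(X',S')$ gives

$$q\left(\begin{bmatrix}0&Y\\Y^{\mathrm T}&0\end{bmatrix}\right)=\sum_{k=1}^3(Ye_k)^{\mathrm T}F_{s_k'}(X,S)(Ye_k)+\sum_{j=1}^nu_j^2\,w(s_j)^{\mathrm T}F_{s_j}(X',S')w(s_j).$$

As $\ell\to\infty$, the right-hand side converges to

$$u^{\mathrm T}F_1(X,S)u+\sum_{j=1}^nu_j^2\rho_\varepsilon(s_j).$$

This limit is negative for small $\varepsilon$, since $\rho_\varepsilon(s_j)\to0$ as $\varepsilon\to0$. Fix such an $\varepsilon$ and then take $\ell$ large. By Lemma 2.2, the direct sum is not regular. ∎

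By part (b), every pair covered by (1), or by (2) with $\gamma=1/2$, belongs to some $\mathcal M_c$. The radius $1/\sqrt2$ also occurs in the existence theorem of Monteiro and Tsuchiya [4], which concerns a different family of directions. The maximality in part (c) refers to a fixed $c$, and we do not claim that either of Theorems 2.1 and 4.1 contains the other.
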